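\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\arabic*)},itemsep=0pt,topsep=4pt}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\tr}{{\mathsf T}}
\newcommand{\her}{{\mathsf H}}
\newcommand{\mK}{{\mathsf K}}
\newcommand{\bT}{{\mathbf T}}
\newcommand{\LQG}{{\mathtt{LQG}}}
\newcommand{\Hinf}{\mathcal H_\infty}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\bf Global Optimality in LQG and $\Hinf$ Policy Optimization:\\ A Proof Without Convex Lifting}
\author{Claude}
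\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct policy search for partially observed linear systems is a nonconvex problem, and it has suboptimal stationary points. Zheng, Pai and Tang showed that a stationary policy is nevertheless globally optimal whenever it is \emph{non-degenerate}, both for Linear Quadratic Gaussian (LQG) control and for $\Hinf$ robust control. The known proofs lift the problem to a convex set through a nonlinear change of variables. This paper gives a short, self-contained proof of both statements by linear algebra at the stationary policy itself. For LQG control, non-degeneracy forces two kernels to coincide, which makes the closed-loop response orthogonal to every achievable change in it. For $\Hinf$ control, it produces a single frequency at which no policy can lower the gain. The proof uses no change of variables, bounded real lemma, Riccati equation or Youla parameterization, and it needs no controllability, observability or rank assumption on the plant.
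\end{abstract}

\section{Introduction}

Reinforcement learning has revived the idea of tuning a controller by local search over its parameters. The costs involved are nonconvex, so one wants to know when a stationary point is a global minimum. With state feedback this holds under mild conditions, for the linear quadratic regulator \cite{fazel} and for $\Hinf$ control \cite{guo}. With output feedback the policy has its own state, and suboptimal stationary points do occur \cite{ztl}.

Zheng, Pai and Tang \cite[Theorems 4.2 and 5.2]{part1} found a condition that rules them out. They call a full-order policy \emph{non-degenerate} if its exact cost is certified by a Lyapunov matrix whose off-diagonal block is invertible. Their main theorem states that every non-degenerate (Clarke) stationary policy is globally optimal, for both LQG and $\Hinf$ control.

The proof appears in \cite{part2}. Its shortest form that we know is the $\Hinf$ argument of Tang and Zheng \cite{tz}, which has three stages. First, a supposedly better policy is given a Lyapunov matrix by the hard direction of the bounded real lemma, and this matrix is perturbed to have an invertible off-diagonal block. Next, the change of variables of \cite{sgc} is shown, with an explicit inverse, to be a diffeomorphism onto the product of a convex set and a matrix group. Finally, a segment in the convex set is pulled back to a curve of policies, whose tangent is shown to be a descent direction. We show that none of these stages is needed.

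\subsection{Our contributions}

We prove both halves of the theorem by one method. Stationarity is an orthogonality relation between the signals that the policy reads and the adjoints of the signals that it writes. We combine this relation with the invertible block and the state equation of the policy to find an invariant subspace.

\begin{enumerate}
\item \textbf{Smooth LQG control.} The gradient consists of three blocks of a matrix product $FL$, and a policy is optimal if $Fe^{At}L\equiv0$, where $A$ is the closed-loop matrix. At a non-degenerate stationary policy, $\ker F$ is $A$-invariant and contains the range of $L$ (Theorem~\ref{thm:lqg}).

\item \textbf{Nonsmooth $\Hinf$ control.} Stationarity gives finitely many worst-case sinusoids whose gradients cancel. At a non-degenerate policy, some linear combination of them is a single worst-case sinusoid whose gain no policy can reduce (Theorem~\ref{thm:hinf}). This conclusion is stronger than global optimality.
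\end{enumerate}

Each theorem rests on one routine lemma, which we prove in full. No result from the literature on control or nonsmooth analysis is used, beyond the integral formula for Lyapunov and Sylvester equations.

\subsection{Related work}

\paragraph{Convex liftings.} The use of \cite{sgc} to certify stationary dynamic policies was developed for output estimation by Umenberger et al.\ \cite{dcl}, and was carried over to control in \cite{tz,part2}. Soleymani and Jaillet \cite{sj} recently obtained quantitative $\Hinf$ bounds from the same diffeomorphism. Liftings also yield equivalent convex programs and cover other control problems. We do not recover those results.

\paragraph{Optimality conditions for LQG control.} The first-order conditions are classical \cite{hb}. For minimal full-order policies they lead to the Riccati solution \cite{ztl}, but non-degenerate stationary policies need not be minimal \cite{part1}. Li et al.\ \cite{llnz} and Zheng and Tang \cite{zt} characterize global optimality by a frequency-domain test in the Wiener--Hopf tradition \cite{youla}. Our condition $Fe^{At}L\equiv0$ is a time-domain test of that kind, and we do not claim it as new. The paper \cite{zt} also proves that every full-order \emph{local minimum} is global, using second-order information that is not available at a mere stationary point. Our contribution is to deduce the test from stationarity and non-degeneracy.

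\paragraph{Optimality conditions for $\Hinf$ control.} Our form of stationarity is the Danskin--Clarke rule for a maximum of smooth functions \cite{clarke}, applied to $\Hinf$ synthesis in \cite{an,part1}. The link between a Lyapunov matrix and worst-case sinusoids is complementary slackness in the duality theory of \cite{rantzer,bv}. Lower bounds at one frequency are the easy half of Parrott's theorem \cite{parrott}. To our knowledge, the argument that extracts such a bound from a non-degenerate stationary policy is new.

\subsection{Paper outline}

Section~\ref{sec:problem} sets up the two problems, and Section~\ref{sec:nd} recalls non-degeneracy. Sections~\ref{sec:lqg} and~\ref{sec:hinf} treat LQG and $\Hinf$ control and can be read independently. Section~\ref{sec:conclusion} concludes. The two routine computations are in the appendix.

\paragraph{Notations.} We write $M^\tr$ and $M^\her$ for the transpose and conjugate transpose, and $\langle M,N\rangle=\trace(M^\tr N)$ for real matrices. A matrix is stable if its eigenvalues have negative real parts. For stable $A$ and $A'$, the equation $AZ+ZA'^\tr+M=0$ has the unique solution $Z=\int_0^\infty e^{At}Me^{A'^\tr t}\,dt$.

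\section{Problem Statement}\label{sec:problem}

\subsection{System dynamics and dynamic policies}

Consider a real plant with state $x\in\mathbb R^n$, disturbance $d$, input $u$, performance signal $z$ and measurement $y$:
\[
\dot x=A_0x+B_1d+B_2u,\qquad z=C_1x+D_{11}d+D_{12}u,\qquad y=C_2x+D_{21}d.
\]
The matrices are arbitrary, except that $D_{11}=0$ for LQG control. The setting of \cite{part1} is the special case $d=(w,v)$ with
\begin{equation}\label{eq:special}
\dot x=A_0x+B_2u+W^{1/2}w,\qquad z=(Q^{1/2}x,\;R^{1/2}u),\qquad y=C_2x+V^{1/2}v.
\end{equation}
A full-order policy has a state $\xi\in\mathbb R^n$ and takes the form
\[
\begin{bmatrix}u\\ \dot\xi\end{bmatrix}=\mK\begin{bmatrix}y\\ \xi\end{bmatrix},
\qquad \mK=\begin{bmatrix}D_\mK&C_\mK\\ B_\mK&A_\mK\end{bmatrix}.
\]
The closed loop has state $\zeta=(x,\xi)$ and transfer matrix $\bT(s)=C(sI-A)^{-1}B+D$, where
\begin{equation}\label{eq:affine}
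\begin{bmatrix}A&B\\ C&D\end{bmatrix}
=\left[\begin{array}{cc|c}A_0&0&B_1\\ 0&0&0\\ \hline C_1&0&D_{11}\end{array}\right]
+\begin{bmatrix}\hat B\\ \hat D_{12}\end{bmatrix}\mK\begin{bmatrix}\hat C&\hat D_{21}\end{bmatrix},
\end{equation}
\[
\hat B=\begin{bmatrix}B_2&0\\0&I_n\end{bmatrix},\quad
\hat C=\begin{bmatrix}C_2&0\\0&I_n\end{bmatrix},\quad
\hat D_{12}=\begin{bmatrix}D_{12}&0\end{bmatrix},\quad
\hat D_{21}=\begin{bmatrix}D_{21}\\0\end{bmatrix}.
\]
Throughout, $A,B,C,D,\bT$ belong to the policy $\mK$ under study, and $A',B',C',D',\bT'$ belong to a competing policy $\mK'=\mK+\Delta$.

\subsection{Costs and stationary policies}

Let $\mathcal C_n$ be the open set of policies for which $A$ is stable, and let $\mathcal C_{n,0}$ consist of those with $D_\mK=0$. The two costs are
\begin{align*}
J_\LQG(\mK)&=\|\bT\|_{\mathcal H_2}=\Big(\int_0^\infty\|Ce^{At}B\|_F^2\,dt\Big)^{1/2}, &&\mK\in\mathcal C_{n,0},\\
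J_\infty(\mK)&=\|\bT\|_{\Hinf}=\max_{s\in\Omega}\sigma_{\max}(\bT(s)), &&\mK\in\mathcal C_n.
\end{align*}
Here $\Omega=j\mathbb R\cup\{\infty\}$ is the compactified imaginary axis, and $(sI-A)^{-1}=0$ at $s=\infty$. We write $\gamma$ for the cost of $\mK$. A policy of zero cost is optimal, so we assume $\gamma>0$.

A policy is \emph{stationary} for $J_\LQG$ if the gradient with respect to $(A_\mK,B_\mK,C_\mK)$ vanishes. It is \emph{Clarke stationary} for $J_\infty$, written $0\in\partial J_\infty(\mK)$, if
\[
J_\infty^\circ(\mK;\Delta):=\limsup_{\tilde\mK\to\mK,\ t\downarrow0}\frac{J_\infty(\tilde\mK+t\Delta)-J_\infty(\tilde\mK)}{t}\ge0\qquad\text{for every }\Delta.
\]

\section{Nonstrict LMIs and Non-degenerate Policies}\label{sec:nd}

Non-degeneracy is defined through linear matrix inequalities (LMIs) at the exact cost of the policy. For a symmetric $2n\times2n$ matrix $P$, let $P_{11},P_{12},P_{22}$ denote its $n\times n$ blocks.

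\begin{definition}[{\cite[Definition 3.1]{part1}}]
A policy $\mK\in\mathcal C_{n,0}$ with $\gamma=J_\LQG(\mK)$ is \emph{non-degenerate for LQG control} if there are $P\succ0$, with $P_{12}$ invertible, and $\Gamma$ such that
\begin{equation}\label{eq:lmi2}
\begin{bmatrix}A^\tr P+PA&PB\\ B^\tr P&-\gamma I\end{bmatrix}\preceq0,\qquad
\begin{bmatrix}P&C^\tr\\ C&\Gamma\end{bmatrix}\succeq0,\qquad \trace\Gamma\le\gamma.
\end{equation}
\end{definition}

\begin{definition}[{\cite[Definition 3.2]{part1}}]
A policy $\mK\in\mathcal C_n$ with $\gamma=J_\infty(\mK)$ is \emph{non-degenerate for $\Hinf$ control} if there is $P\succ0$, with $P_{12}$ invertible, such that
\begin{equation}\label{eq:lmiinf}
\mathcal M:=\begin{bmatrix}A^\tr P+PA&PB&C^\tr\\ B^\tr P&-\gamma I&D^\tr\\ C&D&-\gamma I\end{bmatrix}\preceq0.
\end{equation}
\end{definition}

These inequalities enter only as hypotheses on $\mK$. We never have to solve one, for $\mK$ or for any other policy.

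\section{Smooth LQG Optimal Control}\label{sec:lqg}

\subsection{Basic properties of the LQG cost}

Fix $\mK\in\mathcal C_{n,0}$. Let $X,Y\succeq0$ be the closed-loop Gramians,
\begin{equation}\label{eq:gram}
AX+XA^\tr+BB^\tr=0,\qquad A^\tr Y+YA+C^\tr C=0,
\end{equation}
so that $\gamma^2=\trace(CXC^\tr)=\trace(YBB^\tr)$. Define
\[
F=\hat B^\tr Y+\hat D_{12}^\tr C,\qquad L=X\hat C^\tr+B\hat D_{21}^\tr,\qquad E=\begin{bmatrix}0\\ I_n\end{bmatrix}\in\mathbb R^{2n\times n}.
\]
The last $n$ rows of $F$ are $E^\tr Y$, and the last $n$ columns of $L$ are $XE$. Since $\zeta^\tr Y\zeta=\int_0^\infty\|Ce^{At}\zeta\|^2dt$,
\begin{equation}\label{eq:kerY}
\ker Y=\{\zeta: Ce^{At}\zeta=0\text{ for all }t\ge0\}\subseteq\ker F.
\end{equation}

\begin{lemma}\label{lem:lqg}
Let $\mK\in\mathcal C_{n,0}$.
\begin{enumerate}
\item If $\mK$ is stationary, then $FXE=0$ and $E^\tr YL=0$.
\item If $Fe^{At}L=0$ for all $t\ge0$, then $\mK$ minimizes $J_\LQG$ over $\mathcal C_{n,0}$.
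\end{enumerate}
\end{lemma}

Both parts follow by expanding $\|\bT+(\bT'-\bT)\|_{\mathcal H_2}^2$; see Appendix~\ref{app:lqg}.

\subsection{Main result}

\begin{theorem}[{\cite[Theorem 4.2]{part1}}]\label{thm:lqg}
If $\mK\in\mathcal C_{n,0}$ is stationary and non-degenerate for LQG control, then it minimizes $J_\LQG$ over $\mathcal C_{n,0}$.
\end{theorem}

The proof passes from the first part of Lemma~\ref{lem:lqg} to the second. The comparison of $P$ with the Gramian in Step~1 is borrowed from the proof of \cite[Theorem 3.1]{part1}.

\begin{proof}
\textbf{Step 1} ($FP^{-1}E=0$). Let $\hat X=\gamma P^{-1}$. Taking Schur complements in \eqref{eq:lmi2} gives $\trace(C\hat XC^\tr)\le\gamma^2$ and $A\hat X+\hat XA^\tr+BB^\tr=-NN^\tr$ for some matrix $N$. Hence
\[
\hat X-X=\int_0^\infty e^{At}NN^\tr e^{A^\tr t}\,dt,\qquad
\int_0^\infty\|Ce^{At}N\|_F^2\,dt=\trace(C\hat XC^\tr)-\gamma^2\le0.
\]
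So $Ce^{At}N=0$ for all $t\ge0$, and \eqref{eq:kerY} gives $Fe^{At}N=0$. Therefore $F\hat XE=FXE$, which is zero by Lemma~\ref{lem:lqg}.

\medskip\noindent
\textbf{Step 2} ($\ker F=\ker E^\tr Y$). Since $E^\tr Y$ consists of rows of $F$, one inclusion is clear. For the other, let $E^\tr Y\zeta=0$. The matrix $[\,E\ \ PE\,]$ is invertible because $P_{12}$ is, so we can write $\zeta=P^{-1}E\alpha+E\beta$. By Step~1, $F\zeta=FE\beta$. The last $n$ rows of this equation read $0=E^\tr YE\beta$. As $Y\succeq0$, this gives $E\beta\in\ker Y\subseteq\ker F$, and so $F\zeta=0$.

\medskip\noindent
\textbf{Step 3} (invariance). By \eqref{eq:affine}, $AE=\hat B\left[\begin{smallmatrix}C_\mK\\ A_\mK\end{smallmatrix}\right]$ and $CE=\hat D_{12}\left[\begin{smallmatrix}C_\mK\\ A_\mK\end{smallmatrix}\right]$. Multiplying the second equation in \eqref{eq:gram} on the left by $E^\tr$ thus gives
\[
E^\tr YA=-\begin{bmatrix}C_\mK^\tr&A_\mK^\tr\end{bmatrix}F.
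\]
So $A$ maps $\ker F$ into $\ker E^\tr Y=\ker F$. This subspace contains the range of $L$, because $E^\tr YL=0$. Hence $Fe^{At}L=0$ for all $t\ge0$, and Lemma~\ref{lem:lqg} shows that $\mK$ is optimal.
\end{proof}

\section{Nonsmooth \texorpdfstring{$\Hinf$}{H-infinity} Robust Control}\label{sec:hinf}

\subsection{Basic properties of the \texorpdfstring{$\Hinf$}{H-infinity} cost}

Fix $\mK\in\mathcal C_n$ and let $\gamma=J_\infty(\mK)$. We describe a worst-case sinusoid by its input $d$, its scaled output $e$, its state $\zeta$ and its adjoint state $\pi$.

\begin{definition}
A \emph{peak at $s\in\Omega$} is a tuple $\theta=(d,e,\zeta,\pi)$ of complex vectors with
\begin{align}
\gamma e&=C\zeta+Dd, & \gamma d&=B^\tr\pi+D^\tr e,\label{eq:out}\\
s\zeta&=A\zeta+Bd, & \bar s\pi&=A^\tr\pi+C^\tr e.\label{eq:state}
\end{align}
At $s=\infty$, the equations \eqref{eq:state} are replaced by $\zeta=\pi=0$.
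\end{definition}

Eliminating $\zeta$ and $\pi$ leaves $\bT(s)d=\gamma e$ and $\bT(s)^\her e=\gamma d$. Hence $\gamma\|e\|^2=e^\her\bT(s)d=\gamma\|d\|^2$, and a nonzero peak has $\|d\|=\|e\|>0$. The peaks at a given $s$ form a vector space. To any tuple $\theta$ we attach the vectors
\[
a=\hat B^\tr\pi+\hat D_{12}^\tr e,\qquad b=\hat C\zeta+\hat D_{21}d.
\]
Here $b=(y,\xi)$ is the signal that the policy reads, and $a$ is the adjoint of the signal that it writes. The last $n$ entries of $a$ are those of $\pi$.

\begin{lemma}\label{lem:hinf}
Let $\mK\in\mathcal C_n$.
\begin{enumerate}
\item If $0\in\partial J_\infty(\mK)$, there are $r\ge1$ nonzero peaks $\theta_1,\dots,\theta_r$ with $\sum_k a_kb_k^\her=0$.
\item If a nonzero peak at $s$ has $a=0$ or $b=0$, then $\sigma_{\max}(\bT'(s))\ge\gamma$ for every $\mK'\in\mathcal C_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part is the usual rule for a maximum of smooth functions; see Appendix~\ref{app:hinf}. For the second, replace $\mK$ by $\mK'=\mK+\Delta$. By \eqref{eq:affine}, the two equations on the left of \eqref{eq:out}--\eqref{eq:state} change only through $\Delta b$, and the two on the right only through $\Delta^\tr a$. So $\bT'(s)d=\gamma e$ if $b=0$, and $\bT'(s)^\her e=\gamma d$ if $a=0$. Since $\|d\|=\|e\|>0$, the claim follows.
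\end{proof}

\subsection{Main result}

The following theorem contains \cite[Theorem 5.2]{part1} and \cite[Theorem 1]{tz}.

\begin{theorem}\label{thm:hinf}
Let $\mK\in\mathcal C_n$ be Clarke stationary and non-degenerate for $\Hinf$ control. Then some nonzero peak has $a=0$ or $b=0$. At its frequency $s$,
\[
J_\infty(\mK')\ge\sigma_{\max}(\bT'(s))\ge J_\infty(\mK)\qquad\text{for all }\mK'\in\mathcal C_n.
\]
In particular, $\mK$ minimizes $J_\infty$ over $\mathcal C_n$.
\end{theorem}

\begin{proof}
By the second part of Lemma~\ref{lem:hinf}, it suffices to find the peak.

\medskip\noindent
\textbf{Step 1} (every peak has $\pi=P\zeta$). This is clear at $s=\infty$. For finite $s$, the vector $\nu=(\zeta,d,e)$ satisfies
\begin{align*}
\nu^\her\mathcal M\nu&=2\re\zeta^\her P(A\zeta+Bd)+2\re e^\her(C\zeta+Dd)-\gamma\|d\|^2-\gamma\|e\|^2\\
&=2(\re s)\,\zeta^\her P\zeta+\gamma\|e\|^2-\gamma\|d\|^2=0.
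\end{align*}
By \eqref{eq:lmiinf}, $\mathcal M\nu=0$. The first block row reads $A^\tr P\zeta+sP\zeta+C^\tr e=0$. Since $\bar s=-s$, the vector $P\zeta$ solves the equation for $\pi$ in \eqref{eq:state}. That solution is unique because $A$ is stable.

\medskip\noindent
\textbf{Step 2} (combinations with $a=0$). Take the peaks $\theta_1,\dots,\theta_r$ of Lemma~\ref{lem:hinf}, at frequencies $s_1,\dots,s_r$. If some $b_k=0$ we are done, so assume otherwise. Let $\mathbf a$, $\mathbf b$, $\boldsymbol\xi$ be the matrices with columns $a_k$, $b_k$, $\xi_k$. Then $\mathbf a\mathbf b^\her=0$. Since $\boldsymbol\xi$ consists of rows of $\mathbf b$,
\[
\mathcal U:=\range\boldsymbol\xi^\her\ \subseteq\ \mathcal V:=\range\mathbf b^\her\ne\{0\}.
\]
For nonzero $h\in\mathcal V$, the tuple $\theta(h)=\sum_kh_k\theta_k$ has $a=\mathbf ah=0$, and it is nonzero because $b=\mathbf bh\ne0$. It satisfies \eqref{eq:out} and $\pi=P\zeta$, since these linear relations do not involve the frequency. It remains to choose $h$ so that $\theta(h)$ is a peak.

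\medskip\noindent
\textbf{Step 3} (a single frequency). Suppose first that $\mathcal U\ne\mathcal V$. Choose a nonzero $h\in\mathcal V$ orthogonal to $\mathcal U$, so that $\theta(h)$ has $\xi=0$. The last $n$ entries of $a=0$ and $\pi=P\zeta$ give $0=P_{12}^\tr x+P_{22}\xi$, so $x=0$. Thus $\zeta=\pi=0$, and $\theta(h)$ is a peak at $\infty$.

Suppose now that $\mathcal U=\mathcal V$. Then $\ker\boldsymbol\xi=\ker\mathbf b$, so every $\xi_k$ is nonzero and every $s_k$ is finite. The last $n$ rows of $s_k\zeta_k=A\zeta_k+Bd_k$ are the state equation of the policy, $s_k\xi_k=[\,B_\mK\ \ A_\mK\,]b_k$. With $S=\diag(s_1,\dots,s_r)$, this gives
\[
S^\her\boldsymbol\xi^\her=\mathbf b^\her\begin{bmatrix}B_\mK&A_\mK\end{bmatrix}^\tr,
\qquad\text{so}\qquad S^\her\mathcal V=S^\her\mathcal U\subseteq\mathcal V.
\]
Hence $\mathcal V$ contains an eigenvector $h$ of the diagonal matrix $S^\her$. All indices $k$ with $h_k\ne0$ share one frequency, and $\theta(h)$ is a peak at that frequency.
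\end{proof}

\subsection{A plant whose stationary policies are all degenerate}

The single-frequency conclusion explains an observation in \cite[Example 5.3]{part1}. There, three families of optimal policies for a scalar plant are shown to be degenerate by solving \eqref{eq:lmiinf} for each family.

\begin{example}
Take \eqref{eq:special} with $A_0=-1$ and $B_2=C_2=Q=R=W=V=1$. Suppose that some Clarke stationary policy is non-degenerate, and consider the peak given by Theorem~\ref{thm:hinf}. Its frequency $s$ is finite, since otherwise $D_{11}=0$ would force $e=0$ or $d=0$. If $b=0$, the peak equations give
\[
d=\big((s+1)x,\,-x\big),\qquad \gamma e=(x,0).
\]
If $a=0$, they give $e=((\bar s+1)\pi_1,-\pi_1)$ and $\gamma d=(\pi_1,0)$, where $\pi_1$ is the first entry of $\pi$. In both cases $\|d\|=\|e\|$ yields $\gamma^2=1/(1+|s+1|^2)\le1/2$. But the optimal cost of this plant is $\sqrt3-1>1/\sqrt2$ \cite[Example 5.3]{part1}. So every Clarke stationary policy for this plant is degenerate. \hfill$\square$
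\end{example}

\section{Conclusions}\label{sec:conclusion}

We have proved the global optimality of non-degenerate stationary policies for LQG and $\Hinf$ control without convexifying either problem. Each proof uses the invertibility of $P_{12}$ once, in a statement about kernels. For $\Hinf$ control, the proof also shows that non-degenerate stationary policies can exist only when a single frequency determines the optimal cost. It would be interesting to find an equally direct certificate for the remaining plants, and to see whether these arguments give error bounds for approximately stationary policies like those of \cite{sj}.

\appendix

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:lqg}}\label{app:lqg}

Let $\mK'=\mK+\Delta\in\mathcal C_{n,0}$, and let $Z$ solve $AZ+ZA'^\tr+BB'^\tr=0$. The integral formula for $Z$ gives $\langle\bT,\bT'\rangle_{\mathcal H_2}=\trace(CZC'^\tr)$. Put $\tilde L=Z\hat C^\tr+B\hat D_{21}^\tr$. The upper left block of $\Delta$ is zero, so $\hat D_{12}\Delta\hat D_{21}=0$, and \eqref{eq:affine} gives
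\[
AZ+ZA^\tr+BB^\tr+\tilde L\Delta^\tr\hat B^\tr=0,\qquad CZC'^\tr=CZC^\tr+C\tilde L\Delta^\tr\hat D_{12}^\tr.
\]
Multiply the first equation by $Y$ and take the trace. By \eqref{eq:gram}, $\trace(CZC^\tr)=\gamma^2+\langle\Delta,\hat B^\tr Y\tilde L\rangle$. The trace of the second equation then gives $\langle\bT,\bT'\rangle_{\mathcal H_2}=\gamma^2+\langle\Delta,F\tilde L\rangle$. Therefore
\begin{equation}\label{eq:difference}
J_\LQG(\mK')^2-J_\LQG(\mK)^2=2\langle\Delta,F\tilde L\rangle+\|\bT'-\bT\|_{\mathcal H_2}^2.
\end{equation}
Subtracting the equations for $Z$ and $X$ gives $A(Z-X)+(Z-X)A'^\tr+L\Delta^\tr\hat B^\tr=0$. Since $\tilde L=L+(Z-X)\hat C^\tr$,
\begin{equation}\label{eq:FL}
F\tilde L=FL+\int_0^\infty Fe^{At}L\,\Delta^\tr\hat B^\tr e^{A'^\tr t}\hat C^\tr\,dt.
\end{equation}
If $Fe^{At}L\equiv0$, then $F\tilde L=0$, and \eqref{eq:difference} proves the second part.

For $\mK'$ near $\mK$, the matrix $e^{A't}$ and its derivative in $\mK'$ decay exponentially in $t$, uniformly in $\mK'$. So $\|\bT'-\bT\|_{\mathcal H_2}$ and the integral in \eqref{eq:FL} are $O(\|\Delta\|)$, and \eqref{eq:difference} equals $2\langle\Delta,FL\rangle+O(\|\Delta\|^2)$. The last $n$ columns and the last $n$ rows of $\Delta$ are free. At a stationary policy, the corresponding columns $FXE$ and rows $E^\tr YL$ of $FL$ must vanish, which is the first part. \qed

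\subsection{Proof of the first part of Lemma~\ref{lem:hinf}}\label{app:hinf}

Let $\tau=(s,d,e)$ range over the compact set where $s\in\Omega$ and $\|d\|=\|e\|=1$. Put $f(\mK,\tau)=\re e^\her\bT(s)d$, so that $J_\infty=\max_\tau f(\cdot,\tau)$. By \eqref{eq:affine}, the derivative of $\bT(s)$ in the direction $\Delta$ is
\[
\big(C(sI-A)^{-1}\hat B+\hat D_{12}\big)\,\Delta\,\big(\hat C(sI-A)^{-1}B+\hat D_{21}\big).
\]
Thus $f$ and its gradient $\nabla f$ in the policy are jointly continuous, also at $s=\infty$, and $J_\infty$ is locally Lipschitz. By equality in the Cauchy--Schwarz inequality, a maximizer $\tau$ at $\mK$ satisfies $\bT(s)d=\gamma e$ and $\bT(s)^\her e=\gamma d$. It therefore determines a nonzero peak, and $\nabla f(\mK,\tau)=\re(ab^\her)$.

Suppose that $0$ is not in the convex hull of these gradients. The hull is compact, so some $\Delta$ has $\langle\nabla f(\mK,\tau),\Delta\rangle<0$ at every maximizer. Choose $\mK_i\to\mK$ and $t_i\downarrow0$ attaining the upper limit $J_\infty^\circ(\mK;\Delta)$, and let $\tau_i$ be a maximizer at $\mK_i+t_i\Delta$. Along a subsequence, $\tau_i$ tends to a maximizer $\tau$ at $\mK$. By the mean value theorem,
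\[
J_\infty^\circ(\mK;\Delta)\le\lim_{i\to\infty}\frac{f(\mK_i+t_i\Delta,\tau_i)-f(\mK_i,\tau_i)}{t_i}=\langle\nabla f(\mK,\tau),\Delta\rangle<0,
\]
which contradicts Clarke stationarity.

Hence $\sum_k\lambda_k\re(a_kb_k^\her)=0$ for finitely many nonzero peaks and weights $\lambda_k>0$ with sum one. Scale each peak by $\sqrt{\lambda_k}$, and add to the list its complex conjugate, which is a peak at the conjugate frequency. The resulting list satisfies $\sum_ka_kb_k^\her=0$. \qed

\end{document}
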